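\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\avg}{avg}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\upd}{\Delta\hat{\mathbf{w}}}

\begin{document}
\title{The Stability Threshold of Over-the-Air Federated Learning\\ with Mean--Variance Normalization}
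\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Over-the-Air Federated Learning (FL), model updates must be rescaled to meet a power constraint. In the AirReComp protocol of Hellstr\"om, Fodor and Fischione, each device removes the mean of its update and divides by the standard deviation, and the server restores the averages of these two statistics. The analysis of the protocol leaves this step out. In this paper, we ask whether the step can destabilize training. We show that it can, even for strongly convex quadratic losses that share a minimizer, over a perfect channel, and for every step size. We then determine when this happens. With equal mean channel gains and an even number of devices, stability for all losses is lost exactly at the condition number $7+4\sqrt3\approx13.93$. For arbitrary gains and $K$ devices, the threshold is $(\sqrt2+\sqrt{2-\theta})/(\sqrt2-\sqrt{2-\theta})$, where $\theta$ is the fraction of devices, counted from the weakest, that supplies half of the received amplitude. This value is exact when $K\theta$ is an integer and accurate to $O(1/K)$ otherwise. Below it, we bound the FL loss under channel noise and arbitrary data heterogeneity. Over static channels, retransmissions move the threshold towards $7+4\sqrt3$, while normalizing layer by layer lowers the equal-gain threshold to $3+2\sqrt2$. Finally, we give a denormalization rule that is stable at every condition number and needs no extra communication.
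\end{abstract}

\section{Introduction}
\IEEEPARstart{F}{ederated} Learning (FL) trains a shared model on data that stays on the user devices \cite{mcmahan}. Since the server only needs the average of the model updates, the devices can transmit simultaneously and let the wireless channel add their signals \cite{nazer,zhu}. This technique, Over-the-Air Computation (AirComp), represents numbers by amplitudes. The size of an update varies between devices and rounds, so updates have to be normalized before they are sent.

Hellstr\"om, Fodor and Fischione \cite{hellstrom} specify a complete protocol of this kind, called AirReComp. Each device standardizes its update, transmits it $M$ times under the threshold power control of \cite{cao} adapted to $M$, and reports its mean and standard deviation on a control channel. The server multiplies the received average by the average standard deviation and adds the average mean. Remark~2 of \cite{hellstrom} notes that this inversion is inexact. The convergence analysis there assumes that all updates already have zero mean and unit variance, and it gives linear convergence to a neighborhood of the optimum at every condition number. We ask what remains of this guarantee when the normalization is actually performed.

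Other AirComp analyses do not answer this question. They use a scaling common to all devices \cite{zhu,sery}, or they compensate for the individual standard deviations in the transmit coefficients \cite{liu}. Fan \emph{et al.} \cite{fan} analyze the aggregation of unit-norm gradients, without mean removal, assuming that every local gradient makes an acute angle with the global one. In the optimization literature, clipping and normalization are known to move the fixed points when the local minimizers differ \cite{koloskova,shulgin}. Sign aggregation is known to act as a median \cite{chen}, and sign methods can fail on convex problems \cite{karimireddy}. The closest precedent for our negative result is due to Beznosikov \emph{et al.} \cite{beznosikov}, who make distributed Top-1 compression diverge geometrically on three quadratics. We borrow their idea of looking for a ray on which the aggregate points outwards. For the positive results we use two ideas from robust control: sector constraints with multipliers \cite{lessard} and homogeneous non-quadratic Lyapunov functions \cite{molchanov}. To our knowledge, neither the instability of mean--variance normalization nor its threshold has been identified before. Our contributions are the following.
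\begin{itemize}
\item We bound the FL loss of AirReComp, normalization included, for all condition numbers below an explicit value $\cK(\theta)$. No unbiasedness or angle condition is placed on the local gradients.
\item We show that $\cK(\theta)$ is the exact threshold when $K\theta$ is an integer. For any gains, the iterates can diverge geometrically above $\cK(\theta-3/K)$.
\item We show that $\cK(\theta)$ is non-decreasing in $M$ over static channels. The number of retransmissions can therefore decide whether training converges at all.
\item We find the threshold for layer-wise normalization, and we give a change at the server that removes the instability.
\end{itemize}
Section~\ref{sec:model} describes the system, and Section~\ref{sec:power} introduces the statistic $\theta$. Section~\ref{sec:conv} states the main results, and Section~\ref{sec:rules} treats other normalization rules. Section~\ref{sec:num} works out two examples and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

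Notation: Bold letters denote vectors and matrices, $\|\cdot\|$ is the Euclidean norm, $x_+=\max(x,0)$, and $\avg(x_k)=K^{-1}\sum_{k=1}^Kx_k$. The model has $d\ge2$ parameters. The orthogonal projections onto constant vectors and zero-mean vectors are $\bQ=\mathbf{1}\mathbf{1}^T/d$ and $\bP=\bI-\bQ$.

\section{System Model}\label{sec:model}
\subsection{Federated Learning Algorithm}
There are $K\ge2$ devices with local losses $F_k$, and $\bw^*$ minimizes $F=\avg(F_k)$. As in the analysis of \cite{hellstrom}, each round has one local epoch. In round $n$, device $k$ computes $\bg_k=\nabla F_k(\bw_n)$. The server forms an estimate $\upd_n$ of their average and sets
\begin{equation}\label{eq:iter}
\bw_{n+1}=\bw_n-\beta\,\upd_n .
\end{equation}

\begin{assumption}\label{as:loss}
Every $F_k$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.
\end{assumption}
We write
\[
\kappa=\frac L\mu,\qquad \ell=\frac{L+\mu}2,\qquad \rho=\frac{\kappa-1}{\kappa+1},\qquad \zeta=\max_k\|\nabla F_k(\bw^*)\|.
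\]
Thus $\zeta=0$ means that all devices share a minimizer. The map $\bw\mapsto\nabla F_k(\bw)-\ell\bw$ is $(L-\mu)/2$-Lipschitz. With $\bv=\ell(\bw-\bw^*)$, this gives the sector constraint
\begin{equation}\label{eq:sector}
\|\nabla F_k(\bw)-\bv\|\le\rho\|\bv\|+\zeta .
\end{equation}

\subsection{Over-the-Air Computation Protocol}
Let $r_k=\|\bP\bg_k\|$ and $\bu_k=\bP\bg_k/r_k$, with $\bu_k=0$ if $r_k=0$. Every entry of $\bQ\bg_k$ equals the mean of $\bg_k$. The standard deviation of $\bg_k$ is $r_k/\sqrt{d-1}$, and the standardized update is $\sqrt{d-1}\,\bu_k$. It is sent $M$ times with power $p_k$ over a channel with coefficient $h_k$ and noise variance $\sigma_z^2$. The server averages the $M$ receptions, divides by $K\sqrt\eta$, where $\eta$ is the post-transmission scalar, takes the real part, and denormalizes. The estimate of \cite{hellstrom} is therefore
\begin{equation}\label{eq:update}
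\upd_n=\avg(r_k)\big(\avg(\gamma_{n,k}\bu_k)+\bxi_n\big)+\bQ\avg(\bg_k).
\end{equation}
Here $\gamma_{n,k}=|h_k|\sqrt{p_k/\eta}$ is the effective gain of device $k$ in round $n$. Given the channel, the noise $\bxi_n$ has second moment at most $2\sigma_z^2/(MK^2\eta)$.

\begin{assumption}\label{as:channel}
The tuples $(\gamma_{n,1},\dots,\gamma_{n,K},\bxi_n)$ are independent and identically distributed over $n$. They satisfy $0<\gamma_{n,k}\le1$, $\E[\bxi_n\mid\gamma_{n,1},\dots,\gamma_{n,K}]=0$ and $\nu^2:=\E\|\bxi_n\|^2<\infty$.
\end{assumption}
This covers static channels as well as channels that are redrawn in each round. Both assumptions are in force throughout. With $\gamma_k=\E\gamma_{n,k}$, the expectation of \eqref{eq:update} given $\bw_n$ is
\begin{equation}\label{eq:A}
\bA=\avg(r_k)\avg(\gamma_k\bu_k)+\bQ\avg(\bg_k).
\end{equation}
We regard $\bA$ as a function of arbitrary vectors $\bg_1,\dots,\bg_K$, and we write $\bff(\bw)$ for its value at $\bg_k=\nabla F_k(\bw)$.

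\begin{remark}
The second term of \eqref{eq:A} is an ordinary average. The direction of the first is decided by a vote, in which device $k$ has weight $\gamma_k$ however small $r_k$ is. One group of devices can win the vote while another dominates the average. Then $\bA$ can point the wrong way in both components, although no single gradient does.
\end{remark}

\section{Power Control}\label{sec:power}
The threshold depends on the channel through one number. Order the devices so that $\gamma_1\le\dots\le\gamma_K$, and put $\Gamma=\avg(\gamma_k)$. Define $\theta\in[1/2,1)$ and $\gamma_*$ by
\begin{equation}\label{eq:theta}
\int_0^\theta\gamma_{\lceil Kx\rceil}\,dx=\frac\Gamma2,\qquad \gamma_*=\gamma_{\lceil K\theta\rceil}.
\end{equation}
In words, $\theta$ is the point where the Lorenz curve of the gains reaches $1/2$. Equal mean gains give $\theta=1/2$. This is the case under channel inversion. It is also the case when the $h_k$ are independent and identically distributed over devices and rounds and the power control treats the devices symmetrically.

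For a static channel, let $a_k=|h_k|\sqrt{P_{\max}}>0$ be in increasing order, where $P_{\max}$ is the power limit. The power control of \cite[Proposition~1]{hellstrom} is
\begin{equation}\label{eq:pc}
\sqrt\eta=\min_k\frac{\sum_{j\le k}a_j^2+\sigma_z^2/M}{\sum_{j\le k}a_j},\qquad \gamma_k=\min\Big(1,\frac{a_k}{\sqrt\eta}\Big).
\end{equation}

\begin{proposition}\label{prop:M}
Under \eqref{eq:pc}, $\theta$ is non-increasing in $M$ and tends to $1/2$ as $M\to\infty$.
\end{proposition}
\begin{proof}
Increasing $M$ replaces $\eta$ by some $\eta'\le\eta$. This multiplies $\gamma_k$ by $\min(1,a_k/\sqrt{\eta'})/\min(1,a_k/\sqrt\eta)$, which is non-increasing in $k$. The weakest fraction $\theta$ of the devices then holds at least half of the new total gain, so $\theta$ does not increase. Next, $\sqrt\eta\le a_1+\sigma_z^2/(Ma_1)$ shows that $\gamma_1\to1$. Since \eqref{eq:theta} implies $\theta\gamma_1\le1-\theta$, we get $\theta\to1/2$.
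\end{proof}

\section{Convergence Analysis}\label{sec:conv}
For $0<\theta\le1$, define
\begin{equation}\label{eq:K}
\rho_\theta=\sqrt{1-\theta/2},\qquad \cK(\theta)=\frac{1+\rho_\theta}{1-\rho_\theta}.
\end{equation}
The function $\cK$ is decreasing, with $\cK(1/2)=7+4\sqrt3$ and $\cK(1)=3+2\sqrt2$. The condition $\kappa<\cK(\theta)$ is the same as $\rho<\rho_\theta$.

\subsection{Convergence below the threshold}
The main step is to find a direction along which $\bA$ cannot point the wrong way.

\begin{lemma}\label{lem:main}
Let $\|\bv\|=1$, $c=\|\bP\bv\|\le\rho_\theta$, $t=\|\bQ\bv\|$ and $e=\sqrt{\rho_\theta^2-c^2}$. If $\|\bg_k-\bv\|\le\rho_\theta$ for all $k$, then
\begin{equation}\label{eq:normal}
\bn(\bv)^T\bA\ge0,\qquad\text{where}\quad \bn(\bv)=\frac{\bP\bv}{2\theta\gamma_*(\rho_\theta+e)}+\frac{\bQ\bv}{t}.
\end{equation}
\end{lemma}

For equal gains, a linear function of $\bv$ serves the same purpose.

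\begin{lemma}\label{lem:equal}
Let $\gamma_k=\Gamma$ for all $k$, and let $\bD=\bP/(2\Gamma)+\bQ$. For any $\bv,\bg_1,\dots,\bg_K$ there are $\alpha_k\in[1/3,1]$ such that
\begin{equation}\label{eq:equal}
\bv^T\bD\bA\ge\avg\Big(\alpha_k\big(\tfrac34\|\bv\|^2-\|\bg_k-\bv\|^2\big)\Big).
\end{equation}
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:lemmas}. They lead to the following bounds, which also bound the loss gap because $F(\bw)-F(\bw^*)\le\frac L2\|\bw-\bw^*\|^2$.

\begin{proposition}\label{prop:conv}
Let $\kappa<\cK(\theta)$.
\begin{enumerate}
\item[(a)] There is $C\ge1$, depending only on $\kappa,\theta,\Gamma$ and $\gamma_*$, such that for $0<\beta\le1/(C\ell(1+\nu^2))$ and all $\bw_0$ and $n$,
\begin{equation}\label{eq:bound}
\E\|\bw_n-\bw^*\|^2\le C\Big(1-\frac{\beta\ell}C\Big)^n\|\bw_0-\bw^*\|^2+C\,\frac{\zeta^2}{\ell^2}.
\end{equation}
\item[(b)] Suppose that $\gamma_k=\Gamma$ for all $k$, and let $\varepsilon=3/4-\rho^2>0$. For $0<\beta\le\Gamma\varepsilon/(48\ell(1+\nu^2))$,
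\begin{equation}\label{eq:bound2}
\E\|\bw_n-\bw^*\|^2\le\frac2\Gamma\Big(1-\frac{\beta\ell\Gamma\varepsilon}6\Big)^n\|\bw_0-\bw^*\|^2+\frac{48\,\zeta^2}{\Gamma\varepsilon^2\ell^2}.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\subsection{Divergence above the threshold}
For losses with $\zeta=0$, we call the iteration \emph{stable} if there is $C\ge1$ such that
\[
\E\|\bw_n-\bw^*\|^2\le C(1-\beta/C)^n\|\bw_0-\bw^*\|^2
\]
for all $\bw_0$, all $n$ and all $0<\beta\le1/C$. Here $C$ may depend on the losses and on the channel.

\begin{proposition}\label{prop:div}
In each of the following cases there are quadratic losses that satisfy Assumption~\ref{as:loss} with $L/\mu=\kappa$, share the minimizer $0$, and make the iteration unstable.
\begin{enumerate}
\item[(a)] $K\theta>3$ and $\kappa>\cK(\theta-3/K)$. Here $\bff(\bw_0)=-\lambda\bw_0$ for some $\bw_0\ne0$ and $\lambda>0$. With static gains and no noise,
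\begin{equation}\label{eq:ray}
\bw_n=(1+\beta\lambda)^n\bw_0\qquad\text{for every }\beta>0 .
\end{equation}
For any channel satisfying Assumption~\ref{as:channel} and all sufficiently small $\beta$, $\E\|\bw_n\|$ grows geometrically from every initial point in an open cone around $\bw_0$.
\item[(b)] $K\theta$ is an integer and $\kappa>\cK(\theta)$. Here $\bff$ vanishes on a ray.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:div}.
\end{proof}

\subsection{Discussion on Propositions \ref{prop:conv} and \ref{prop:div}}
\subsubsection{The threshold}
Fix $d$ and the channel. Let $\kappa_{\rm crit}$ be the supremum of those $\kappa$ for which the iteration is stable for all losses with $L/\mu\le\kappa$ and $\zeta=0$. The two propositions give our main conclusion.

\begin{corollary}\label{cor:main}
We have $\kappa_{\rm crit}\ge\cK(\theta)$, with equality if $K\theta$ is an integer. If $K\theta>3$, then $\kappa_{\rm crit}\le\cK(\theta-3/K)$. In particular, for equal mean gains and even $K$,
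\[
\kappa_{\rm crit}=7+4\sqrt3 .
\]
\end{corollary}
Since $\theta\ge1/2$, it follows that $\kappa_{\rm crit}=\cK(\theta)+O(1/K)$ for $K\ge7$, uniformly over channels and dimensions.

\subsubsection{Retransmissions}
In \cite{hellstrom}, $M$ improves the convergence rate through the sum of the gains. The statistic $\theta$ is unchanged when all gains are multiplied by a common factor, so it captures a different effect: retransmissions make the gains more even. By Propositions~\ref{prop:M} and~\ref{prop:conv}, on any static channel and for any $\kappa<7+4\sqrt3$, all sufficiently large $M$ give stability. A smaller step size is no substitute, by Proposition~\ref{prop:div}. On the other hand, if $K\ge7$ and $\kappa>\cK(1/2-3/K)$, then no $M$ gives stability for all losses.

\subsubsection{Final error}
The noise in \eqref{eq:update} is multiplied by $\avg(r_k)$. For this reason it only restricts the step size in \eqref{eq:bound}, and the convergence is exact when $\zeta=0$. A term of order $\zeta^2$ cannot be avoided. For example, take $d=2$, equal gains, odd $K$ and $F_k(\bw)=\frac12\|\bw-\bw_k^*\|^2$. The vote then drives $\bP\bw$ towards the median of the $\bP\bw_k^*$, whereas $\bP\bw^*$ is their mean.

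\section{Selecting the Normalization Rule}\label{sec:rules}
A first attempt at a repair is to replace $\avg(r_k)$ in \eqref{eq:update} by another scale, such as the harmonic mean, the median, the root mean square or the maximum. This does not help. The proof of \eqref{eq:ray} applies to every continuous, positively homogeneous scale between $\min_kr_k$ and $\max_kr_k$.

A second attempt is to normalize more finely. Split the parameters into at least two layers, each of size at least two, and apply \eqref{eq:update} to every layer separately. We assume that the layers see the same gains and that the noise in each has conditional mean zero and second moment at most $\nu^2$. The threshold then drops.

\begin{proposition}\label{prop:layer}
Consider layer-wise normalization with $\gamma_k=\Gamma$ for all $k$. If $\kappa<3+2\sqrt2$, then the conclusion of Proposition~\ref{prop:conv}(a) holds. If $\kappa>3+2\sqrt2$ and $K$ is even, then the iteration is unstable for some quadratic losses with $\zeta=0$.
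\end{proposition}

What does work is to give each device the same weight in both components. The server knows $\gamma_{n,k}$, $r_k$ and $\bQ\bg_k$, so it can form
\begin{equation}\label{eq:repair}
\upd_n=\frac{\avg(\gamma_{n,k})}{\avg(\gamma_{n,k}/r_k)}\Big(\avg(\gamma_{n,k}\bu_k)+\bxi_n+\avg\Big(\frac{\gamma_{n,k}\bQ\bg_k}{r_k}\Big)\Big).
\end{equation}
If some $r_j=0$, the server knows $\bg_j=\bQ\bg_j$ exactly and uses $\avg(\gamma_{n,k})\,\bg_j$ instead. The noiseless part of \eqref{eq:repair} is a positive combination of the gradients, as in \cite{fan}. The devices transmit exactly what they did before.

\begin{proposition}\label{prop:repair}
With the rule \eqref{eq:repair}, the conclusion of Proposition~\ref{prop:conv}(a) holds for every $\kappa$, with $C$ depending only on $\kappa$ and $\Gamma$.
\end{proposition}
Propositions~\ref{prop:layer} and~\ref{prop:repair} are proved in Appendix~\ref{app:rules}.

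\section{Numerical Examples}\label{sec:num}
Both examples are closed-form evaluations and can be checked by hand.

\subsection{Divergence over a perfect channel}
Let $d=2$ and $K=3$, with unit gains and no noise. In the basis $(1,-1)/\sqrt2$, $(1,1)/\sqrt2$, let $F_k(\bw)=\frac12\bw^T\bH_k\bw$ with the positive definite matrices
\[
\bH_1=\bH_2=\begin{pmatrix}1&-2\\-2&7\end{pmatrix},\qquad \bH_3=\begin{pmatrix}44&-40\\-40&46\end{pmatrix}.
\]
At $\bw_0=(3,2)$ the gradients are $(-1,8)$, $(-1,8)$ and $(52,-28)$. The vote is $-1/3$ and $\avg(r_k)=18$, so $\upd_0=(-6,-4)=-2\bw_0$. Hence $\bw_n=(1+2\beta)^n\bw_0$, although every local loss is minimized at $0$.

\subsection{Selection of $M$}
Let $K=100$ and $\sigma_z^2=720$, with $a_k=1$ for 90 devices and $a_k=9$ for the other ten. Then \eqref{eq:pc} gives $\sqrt\eta=1+8/M$, and \eqref{eq:theta} gives $K\theta=50+40/M$. By Corollary~\ref{cor:main}, the following thresholds are exact up to rounding.
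\begin{center}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$M$&1&2&4&8&$\infty$\\\hline
$\theta$&0.90&0.70&0.60&0.55&0.50\\\hline
$\kappa_{\rm crit}$&6.74&9.32&11.24&12.47&13.93\\\hline
\end{tabular}
\end{center}
Take $\kappa=11$, which exceeds $\cK(0.67)$. With $M=1$ or $M=2$, some problems diverge for all small step sizes. With $M\ge4$, every problem satisfies \eqref{eq:bound}.

\section{Conclusion}\label{sec:concl}
Mean--variance normalization turns over-the-air averaging into a combination of an average and a weighted vote. We have located the condition number at which this combination loses stability, and shown how it depends on fading, power control and retransmissions. Weighting the reported means in the same way as the analog signals removes the instability. Two questions remain open.
\begin{itemize}
\item \textbf{Fractional $K\theta$.} Corollary~\ref{cor:main} leaves a gap of order $1/K$ in this case, and gives no upper bound if in addition $K\theta<3$.
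\item \textbf{Several local epochs.} Local training changes the sector constraint \eqref{eq:sector}, and we do not know the resulting threshold.
\end{itemize}

\appendices
\section{Proofs of Lemmas \ref{lem:main} and \ref{lem:equal}}\label{app:lemmas}
\begin{proof}[Proof of Lemma \ref{lem:main}]
Note that $t^2=1-c^2=\theta/2+e^2>0$. Put
\[
s_k=(\bP\bv)^T\bu_k\in[-c,c],\qquad z_k=t-\frac{(\bQ\bv)^T\bg_k}t,\qquad b=\frac{\avg(\gamma_ks_k)}{2\theta\gamma_*(\rho_\theta+e)}.
\]
Then $\bn(\bv)^T\bA=t-\avg(z_k-br_k)$, and the hypothesis reads
\begin{equation}\label{eq:disc}
r_k^2-2r_ks_k+z_k^2\le e^2 .
\end{equation}
If $c=0$, then $b=0$ and $z_k\le e<t$, and we are done. Let $c>0$, and write
\[
b=\tau\sigma,\qquad \tau=\frac c{\rho_\theta+e}.
\]
By \eqref{eq:theta}, $\Gamma\le2\theta\gamma_*$. Hence $|\sigma|\le1$, and in particular $|be|\le c$.

\emph{Step 1: a bound for each device.} Consider
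\[
\phi(s)=\sqrt{1+b^2}\sqrt{e^2+s^2}-bs .
\]
This function is convex, and by the Cauchy--Schwarz inequality it attains its minimum $e$ at $s=be$. Because $r_k\ge0$, inequality \eqref{eq:disc} remains true when $s_k$ is replaced by any $s\ge s_k$. It then says that $(r_k-s)^2+z_k^2\le e^2+s^2$, which implies $z_k-br_k\le\phi(s)$. Therefore
\[
z_k-br_k\le\phi(\max(s_k,be)).
\]
The right-hand side is convex in $s_k$. It equals $e$ at $s_k=-c$ and $e+G$ at $s_k=c$, where
\[
G=\rho_\theta\sqrt{1+b^2}-bc-e\ge0 .
\]
Let $\omega_k=(s_k+c)/(2c)\in[0,1]$ and $\bar\omega=\avg(\omega_k)$. Bounding the convex function by its chord and averaging gives
\begin{equation}\label{eq:chord}
\avg(z_k-br_k)\le e+\bar\omega G .
\end{equation}

\emph{Step 2: the vote.} For a given $\bar\omega$, the quantity $\avg(\gamma_k\omega_k)$ is smallest when the weights are placed on the weakest devices. Hence
\[
\avg(\gamma_k\omega_k)\ge\int_0^{\bar\omega}\gamma_{\lceil Kx\rceil}\,dx\ge\frac\Gamma2+\gamma_*(\bar\omega-\theta).
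\]
The second inequality holds because the integral is convex in $\bar\omega$ and has subgradient $\gamma_*$ at $\theta$. It follows that $\avg(\gamma_ks_k)\ge2c\gamma_*(\bar\omega-\theta)$, which is equivalent to
\begin{equation}\label{eq:vote}
\bar\omega\le\theta(1+\sigma).
\end{equation}

\emph{Step 3: combining the bounds.} We have $\tau c=\rho_\theta-e$ and $\rho_\theta\tau^2\le\rho_\theta-e$. With $\sqrt{1+b^2}\le1+b^2/2$, this gives $G\le(\rho_\theta-e)(1-\sigma+\sigma^2/2)$. Moreover,
\[
(1+\sigma)(1-\sigma+\sigma^2/2)=1-\tfrac12\sigma^2(1-\sigma)\le1 .
\]
So \eqref{eq:vote} yields $\bar\omega G\le\theta(\rho_\theta-e)$. By \eqref{eq:chord} and the Cauchy--Schwarz inequality,
\[
\avg(z_k-br_k)\le\theta\rho_\theta+(1-\theta)e\le\sqrt{2\theta\rho_\theta^2+(1-\theta)^2}\,\sqrt{\theta/2+e^2}.
\]
The first square root equals $1$ by \eqref{eq:K}, and the second equals $t$.
\end{proof}

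\begin{proof}[Proof of Lemma \ref{lem:equal}]
Let $c=\|\bP\bv\|$. In this proof, put $s_k=(\bP\bv)^T\bu_k/c\in[-1,1]$, with $s_k=0$ if $c=0$, and $\sigma=\avg(s_k)$. Choose
\[
\alpha_k=(2-s_k)/3 .
\]
The left-hand side of \eqref{eq:equal} minus the right-hand side is $\avg(X_k+Y_k)$, where
\begin{align*}
X_k&=\tfrac12c\sigma r_k+\alpha_k\big(r_k^2-2cr_ks_k+\tfrac14c^2\big),\\
Y_k&=(\bQ\bv)^T\bg_k+\alpha_k\big(\|\bQ(\bg_k-\bv)\|^2-\tfrac34\|\bQ\bv\|^2\big).
\end{align*}
Minimizing over $\bQ\bg_k$ gives
\[
Y_k\ge\|\bQ\bv\|^2\,\frac{(3\alpha_k-1)(1-\alpha_k)}{4\alpha_k}\ge0 .
\]
Put $B=-3\sigma/4$. Minimizing over $r_k\ge0$ gives
\[
X_k\ge c^2\Big(\frac{2-s_k}{12}-\frac{(s_k(2-s_k)+B)_+^2}{3(2-s_k)}\Big).
\]
For every $s\in[-1,1]$ we have
\[
(s(2-s)+B)_+^2\le\tfrac12(2-s)(1+s)(1+B)^2 .
\]
For $s\ge0$, this follows from $s(2-s)\le1$ and $(2-s)(1+s)\ge2$. For $s<0$, it follows from $s(2-s)+B\le2s+B\le(1+s)(1+B)$ and $1+s\le(2-s)/2$. Consequently,
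\[
\avg(X_k)\ge c^2\Big(\frac{2-\sigma}{12}-\frac{(1+\sigma)(1-3\sigma/4)^2}6\Big)=\frac{c^2\sigma^2(5-3\sigma)}{32}\ge0 .\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}
Write $\bv_n=\ell(\bw_n-\bw^*)$, and let $\E_n$ denote expectation given $\bw_n$. The two noiseless terms of \eqref{eq:update} are orthogonal, and $\|\avg(\gamma_{n,k}\bu_k)\|\le1$. Together with \eqref{eq:sector}, this gives
\begin{equation}\label{eq:second}
\E_n\|\upd_n\|^2\le(1+\nu^2)\avg(\|\bg_k\|^2)\le(1+\nu^2)(8\|\bv_n\|^2+2\zeta^2).
\end{equation}
We first record a standard drift argument, which applies to any update rule.

\begin{lemma}\label{lem:drift}
Let $C_0\ge1$. Suppose that $U$ has a $C_0$-Lipschitz gradient, that $\|\bv\|^2/C_0\le U(\bv)\le C_0\|\bv\|^2$, and that
\begin{equation}\label{eq:drift}
\nabla U(\bv_n)^T\E_n\upd_n\ge\|\bv_n\|^2/C_0-C_0\zeta^2 .
\end{equation}
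If $\E_n\|\upd_n\|^2$ is at most the right-hand side of \eqref{eq:second}, then the conclusion of Proposition~\ref{prop:conv}(a) holds with $C=8C_0^4$.
\end{lemma}
\begin{proof}
For $\beta\ell(1+\nu^2)\le1/(8C_0^2)$, smoothness of $U$ gives
\begin{align*}
\E_nU(\bv_{n+1})&\le U(\bv_n)-\beta\ell\Big(\frac{\|\bv_n\|^2}{C_0}-C_0\zeta^2\Big)+C_0\beta^2\ell^2(1+\nu^2)(4\|\bv_n\|^2+\zeta^2)\\
&\le\Big(1-\frac{\beta\ell}{2C_0^2}\Big)U(\bv_n)+2C_0\beta\ell\zeta^2 .
\end{align*}
Iterate this inequality and compare $U$ with the squared norm.
\end{proof}

\emph{Part (a).} Let $\delta=(\rho_\theta-\rho)/4$. Consider a unit vector $\bv$, with $c$ and $t$ as in Lemma~\ref{lem:main}, and vectors with $\|\bg_k-\bv\|\le\rho+\delta$. We need two estimates.

Suppose that $c\le\rho+3\delta$. The vectors $\bg_k-3\delta\bQ\bv/t$ satisfy the hypothesis of Lemma~\ref{lem:main}, and their aggregate is $\bA-3\delta\bQ\bv/t$. Hence $\bn(\bv)^T\bA\ge3\delta$.

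Suppose that $c\ge\rho+2\delta$. Then $\|\bP\bg_k-\bP\bv\|\le c-\delta$, so $\delta\le r_k\le2c$ and $(\bP\bv)^T\bg_k\ge c\delta$. Hence $(\bP\bv)^T\bu_k\ge\delta/2$ and $(\bP\bv)^T\bA\ge\Gamma\delta^2/2$.

Let $\chi$ be a smooth function of $c^2$ with values in $[0,1]$, equal to $1$ for $c\le\rho+2\delta$ and to $0$ for $c\ge\rho+3\delta$. On the unit sphere, define
\[
\tilde\bn(\bv)=\chi\,\bn(\bv)+(1-\chi)\bP\bv=b_1(c^2)\,\bP\bv+b_2(c^2)\,\bQ\bv .
\]
The two estimates give $\tilde\bn(\bv)^T\bA\ge\Gamma\delta^2/2$. The functions $b_1,b_2$ are smooth on $[0,1]$, because $e$ and $t$ are bounded away from zero on the support of $\chi$. The function $N=b_1c^2+b_2t^2=\tilde\bn(\bv)^T\bv$ of $c^2$ is smooth and strictly positive on $[0,1]$.

We now integrate this direction field. Let $\psi'=(b_1-b_2)/N$ with $\psi(0)=0$, and set
\[
U(\bv)=\|\bv\|^2\exp\psi\big(\|\bP\bv\|^2/\|\bv\|^2\big),\qquad U(0)=0 .
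\]
On the unit sphere,
\[
\nabla U=2U\big((1+t^2\psi')\bP\bv+(1-c^2\psi')\bQ\bv\big)=\frac{2U}N\,\tilde\bn .
\]
The function $U$ is homogeneous of degree two and smooth away from the origin. Its Hessian there is bounded in terms of $\psi,\psi',\psi''$ alone, so $\nabla U$ is Lipschitz with a constant independent of $d$. Since $\bA$ is positively homogeneous, there is $C_1$, depending only on $\kappa,\theta,\Gamma,\gamma_*$, such that for every $\bv$,
\[
\nabla U(\bv)^T\bA\ge\|\bv\|^2/C_1\quad\text{whenever}\quad\max_k\|\bg_k-\bv\|\le(\rho+\delta)\|\bv\| .
\]
By \eqref{eq:sector}, this applies to the gradients at $\bw_n$ if $\zeta\le\delta\|\bv_n\|$. Otherwise, $\|\bv_n\|$, $\|\nabla U(\bv_n)\|$ and $\|\bA\|$ are all at most a constant times $\zeta$. In both cases \eqref{eq:drift} holds for a large enough $C_0$, and Lemma~\ref{lem:drift} applies.

\emph{Part (b).} By Young's inequality,
\[
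(\rho\|\bv\|+\zeta)^2\le\Big(\rho^2+\frac\varepsilon2\Big)\|\bv\|^2+\frac{3\zeta^2}{2\varepsilon}.
\]
So Lemma~\ref{lem:equal} and \eqref{eq:sector} give $\bv_n^T\bD\bA\ge\varepsilon\|\bv_n\|^2/6-3\zeta^2/(2\varepsilon)$. Take $U(\bv)=\bv^T\bD\bv$, and note that $\bI/2\preceq\bD\preceq\bI/\Gamma$. By \eqref{eq:second} and the condition on $\beta$,
\begin{align*}
\E_nU(\bv_{n+1})&\le U(\bv_n)-\beta\ell\Big(\frac\varepsilon3\|\bv_n\|^2-\frac{3\zeta^2}\varepsilon\Big)+\beta\ell\Big(\frac\varepsilon6\|\bv_n\|^2+\frac{\varepsilon\zeta^2}{24}\Big)\\
&\le\Big(1-\frac{\beta\ell\Gamma\varepsilon}6\Big)U(\bv_n)+\frac{4\beta\ell\zeta^2}\varepsilon .
\end{align*}
Iterating gives \eqref{eq:bound2}.\qed

\section{Proof of Proposition \ref{prop:div}}\label{app:div}
\emph{The losses.} Use orthonormal coordinates $\bw=(x,y,\bz)$, where $y$ is the coordinate along $\mathbf{1}/\sqrt d$ and $\bz\in\mathbb{R}^{d-2}$. In both cases $\kappa>\cK(1)$, so $\kappa=\cK(\vartheta)$ for some $\vartheta\in(0,1)$. Put $q=\sqrt{3-2\vartheta}\in(1,\sqrt3)$ and
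\begin{equation}\label{eq:H}
\bH_+=\begin{pmatrix}3&-q\\-q&1\end{pmatrix}\oplus2\bI,\qquad
\bH_-=\begin{pmatrix}1&-q\\-q&3\end{pmatrix}\oplus2\bI .
\end{equation}
Both matrices have extreme eigenvalues $2\pm\sqrt{1+q^2}=2(1\pm\rho_\vartheta)$, whose ratio is $\kappa$. Give the loss $\frac12\bw^T\bH_+\bw$ to the weakest $Kp$ devices and the loss $\frac12\bw^T\bH_-\bw$ to the others. In case (a) take $p=(\lceil K\theta\rceil-1)/K$, and in case (b) take $p=\theta$. By \eqref{eq:theta}, the second group leads the vote by
\[
\varsigma=\frac1K\Big(\sum_{k>Kp}\gamma_k-\sum_{k\le Kp}\gamma_k\Big)=2\gamma_*(\theta-p).
\]
Consider $\bw=(1,y,0)$ with $1/q<y<3/q$. The $x$-components of the gradients are $3-qy>0$ in the first group and $1-qy<0$ in the second. Writing $R(y)=\avg(r_k)$, we obtain
\begin{equation}\label{eq:f}
\bff(1,y,0)=\big(-\varsigma R(y),\ (3-2p)y-q,\ 0\big).
\end{equation}
In both cases $\vartheta<p$, so $y_1=q/(3-2p)$ lies in $(1/q,3/q)$.

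\emph{The ray.} In case (b), $\varsigma=0$, so $\bff$ vanishes on the ray through $(1,y_1,0)$.

In case (a), $0<\varsigma\le2/K$ and $p-\vartheta>2/K$. Define
\[
\varphi(y)=q-(3-2p)y-\varsigma yR(y).
\]
At $y=1/q$ every $r_k$ is $0$ or $2$, so $R(1/q)\le2$ and
\[
q\,\varphi(1/q)\ge2(p-\vartheta)-2\varsigma>0 .
\]
Also $\varphi(y_1)=-\varsigma y_1R(y_1)<0$. Hence $\varphi$ has a zero $y_0\in(1/q,y_1)$. With $\bw_0=(1,y_0,0)$ and $\lambda=\varsigma R(y_0)>0$, equation \eqref{eq:f} reads $\bff(\bw_0)=-\lambda\bw_0$. Since $\bff$ is positively homogeneous, \eqref{eq:ray} follows. So far we have used only that the scale is continuous, positively homogeneous, and between $\min_kr_k$ and $\max_kr_k$.

\emph{Tracking the mean dynamics.} To include noise and random gains we use the following standard fact. Fix $T>0$ and a compact set of initial points. Suppose that $\bff$ is Lipschitz in a neighborhood of their trajectories under $\dot\bw=-\bff(\bw)$ on $[0,T+1]$. With $n_T=\lceil T/\beta\rceil$,
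\begin{equation}\label{eq:track}
\max_{n\le n_T}\|\bw_n-\bw(n\beta)\|\to0\quad\text{in probability as }\beta\to0,
\end{equation}
uniformly over the initial points. To see this, stop the iteration when it leaves a small tube around the trajectory. By \eqref{eq:second}, the stopped martingale $\beta\sum_{i<n}(\upd_i-\bff(\bw_i))$ has second moment $O(\beta)$ at time $n_T$. Doob's inequality and the discrete Gr\"onwall inequality then give \eqref{eq:track}.

In case (b), start at $\bw_0=(1,y_1,0)$. All $r_k$ are positive there, so $\bff$ is smooth nearby. By \eqref{eq:track},
\[
\liminf_{\beta\to0}\E\|\bw_{n_T}\|^2\ge\|\bw_0\|^2\qquad\text{for every }T.
\]
Stability would bound the left-hand side by $C\exp(-T/C)\|\bw_0\|^2$, which is a contradiction for large $T$.

\emph{Growth in case (a).} The field $\bff$ is smooth near the ray through $\bw_0$. By homogeneity, $\dot\bw=-\bff(\bw)$ induces a flow on the directions $(y/x,\bz/x)$, with an equilibrium at $(y_0,0)$. By the symmetry $\bz\mapsto-\bz$, its linearization is block diagonal. The blocks are
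\[
\varphi'(y_0)\qquad\text{and}\qquad-\big(\lambda+2R(y_0)\avg(\gamma_k/r_k)\big)\bI .
\]
On $[1/q,y_1]$, the function $R$ is affine. So $\varphi$ is a polynomial of degree at most two that passes from positive to negative values. Its zero in this interval is therefore unique and simple, and $\varphi'(y_0)<0$.

It follows that a small closed ball $\mathcal N$ of directions around $(y_0,0)$ is mapped into its interior at all positive times. We choose it so small that $\frac d{dt}\log\|\bw\|\ge\lambda/2$ on it, and we choose $T$ with $\exp(\lambda T/2)\ge5$.

Consider a block of $n_T$ rounds that starts with direction in $\mathcal N$. Call it successful if it ends with direction in $\mathcal N$, multiplies the norm by at least $4$, and never takes the norm below half of its initial value. By \eqref{eq:track} and homogeneity, for all small $\beta$ such a block is successful with probability at least $1/2$, whatever its starting point. By the Markov property, the first $j+1$ blocks are all successful with probability at least $2^{-j-1}$. Taking $j=\lfloor n/n_T\rfloor$ gives
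\[
\E\|\bw_n\|\ge\tfrac14\,2^{\lfloor n/n_T\rfloor}\|\bw_0\|
\]
for every initial point $\bw_0$ with $x>0$ and direction in $\mathcal N$.\qed

\section{Proofs of Propositions \ref{prop:layer} and \ref{prop:repair}}\label{app:rules}
\begin{proof}[Proof of Proposition \ref{prop:layer}]
Consider one layer, with $c$, $s_k$ and $\sigma$ as in the proof of Lemma~\ref{lem:equal}. Minimizing over $r_k\ge0$ and then bounding a convex function of $s_k$ by its chord gives
\[
c\sigma r_k+\|\bP(\bg_k-\bv)\|^2\ge c^2\big(1-(s_k-\sigma/2)_+^2\big)\ge c^2\Big(1-\frac{1+s_k}2(1-\sigma/2)^2\Big).
\]
The average of the right-hand side is at least $c^2/2$, because $(1+\sigma)(1-\sigma/2)^2=1-\sigma^2(3-\sigma)/4\le1$. Moreover,
\[
(\bQ\bv)^T\bg_k+\|\bQ(\bg_k-\bv)\|^2\ge\tfrac34\|\bQ\bv\|^2 .
\]
Let $\bD'$ act as $\bP/\Gamma+\bQ$ in each layer. Summing over the layers gives
\[
\bv_n^T\bD'\,\E_n\upd_n\ge\tfrac12\|\bv_n\|^2-\avg(\|\bg_k-\bv_n\|^2).
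\]
If $\kappa<3+2\sqrt2$, then $\rho^2<1/2$. So \eqref{eq:sector} and Young's inequality give \eqref{eq:drift} for $U(\bv)=\bv^T\bD'\bv$. The first inequality of \eqref{eq:second} holds in each layer and hence for the whole vector. Lemma~\ref{lem:drift} now applies.

If $\kappa>3+2\sqrt2$, use the matrices \eqref{eq:H}, taking as the first two coordinate axes zero-mean unit vectors supported in two different layers. Give each matrix to half of the devices. At $\bw_0=(1,1,0)$ the gradients are $(3-q,1-q,0)$ and $(1-q,3-q,0)$. Both votes are tied and all layer means vanish, so the expected update is zero. It is smooth near $\bw_0$ in the two chosen layers. It is linear in every other layer, because all devices have the same gradient there. The argument for case (b) in Appendix~\ref{app:div} then shows instability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:repair}]
We have $\bu_k+\bQ\bg_k/r_k=\bg_k/r_k$. So the noiseless part of \eqref{eq:repair} is $\avg(\gamma_{n,k})$ times a convex combination of the $\bg_k$. The same is true in the exceptional case $r_j=0$. By \eqref{eq:sector},
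\[
\bv_n^T\E_n\upd_n\ge\Gamma\big((1-\rho)\|\bv_n\|^2-\zeta\|\bv_n\|\big),
\]
which implies \eqref{eq:drift} for $U(\bv)=\|\bv\|^2$. The factor multiplying $\bxi_n$ is a weighted harmonic mean of the $r_k$, and so it is at most $\max_k\|\bg_k\|$. Hence
\[
\E_n\|\upd_n\|^2\le(1+\nu^2)\max_k\|\bg_k\|^2\le(1+\nu^2)(8\|\bv_n\|^2+2\zeta^2),
\]
and Lemma~\ref{lem:drift} completes the proof.
\end{proof}

\end{document}
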